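# Conjoining cooperative societies can destroy cooperation under weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract. Sparse ties can turn uncooperative groups into a cooperative society. Fotouhi, Momeni, Allen and Nowak, who studied this effect, found no case in which conjoining two cooperative societies did serious harm. We show that such cases exist, and we bound the harm. We consider the donation game on unweighted graphs, with averaged payoffs, death-Birth updating and weak selection. Suppose that two societies have critical benefit-to-cost ratios in $(0,\beta]$, and that one link joins them into a graph of total degree $W$. If the society with more links has maximum degree at most $cW^{2/3}/\beta$, the composite promotes cooperation, with critical ratio $O(\beta^{3/5}W^{2/5})$. This order is attained for every fixed $\beta\ge5$. If the small constant $c$ is replaced by a large one, the composite can promote spite. With two links, spite can arise from societies that satisfy the degree condition and have bounded critical ratios.**

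## 1 Introduction

Whether cooperation spreads in a population depends on who interacts with whom [2,3]. When two populations come into contact, one would like to predict the outcome from what is known about each of them.

Fotouhi et al. [1] showed that sparse connections between cliques, stars, rich clubs or bipartite graphs can rescue cooperation. They also tested societies that were cooperative to begin with. In every family they examined, the composite remained cooperative, and its critical ratio was never much larger than those of its parts. Here we ask whether this is a general law. It is not, and we find a sharp bound that takes its place.

We use the model of [1,2]. Individuals occupy the nodes of a finite, connected, unweighted graph without self-loops. A cooperator pays a cost 1 to give its partner a benefit $b$, and payoffs are averaged over neighbors. At each step a uniformly chosen individual copies a neighbor, selected with probability proportional to $1+\delta\times\text{payoff}$. We take $\delta\to0$ on each fixed graph. The outcome is then governed by one number $b^*$. If $b^*$ is positive and finite, the graph is a *promoter*: cooperation is favored exactly when $b>b^*$. If $b^*$ is negative, no benefit suffices, and the graph *promotes spite*.

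The closest earlier work, besides [1], consists of the graph-surgery examples of [2] and the mean-field analysis of block models in [4], where cooperation is lost once links between communities become too numerous. Later work designs favorable networks in other models, including switching networks [5], accumulated payoffs [6] and weighted Birth-death updating [7]. We know of no earlier comparison between the critical ratio of a composite and those of arbitrary parts.

Our proofs use Aldous's bound on meeting times [8], and the standard second-moment method for collisions. Our construction draws on the discovery of Krishnapur and Peres that side branches can keep random walkers apart [10]. Our use of reversibility and symmetry to count collisions was prompted by Hutchcroft and Peres [11].

Throughout, $W$ denotes the sum of degrees, which is twice the number of links. The letters $c,C$ denote positive absolute constants. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when the reverse also holds. The main text gives the results, and the Supplementary Information (SI) gives the proofs.

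## 2 A single link

Choose one gate node in each of two societies, and connect the gates.

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $A$ and $B$ be promoters with $b^*(A),b^*(B)\le\beta$. Suppose that $B$ has at least as many links as $A$, and let $\Delta$ be the maximum degree of $B$. Form $G$ by connecting any node of $A$ to any node of $B$, either directly or through a chain with at most as many brokers as $B$ has links. Let $W$ be the total degree of $G$. If*
$$\beta\Delta\le c\,W^{2/3},\tag{1}$$
*then $G$ is a promoter and*
$$b^*(G)\le C\,\beta^{3/5}\,W^{2/5}.\tag{2}$$

For fixed $\beta$, condition (1) only excludes hubs with degree of order $W^{2/3}$ or more. If $\Delta\asymp\sqrt W$, as in dense societies, it allows $\beta$ to be a small multiple of $W^{1/6}$.

The main step concerns the *benefit sum* $Z$, which appears in the denominator of $b^*$ (see Methods). Whenever a connected graph $B$ with at least two nodes is attached to the rest of a graph $G$ by a single link,
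$$Z(G)\ge c\,Z(B)^{3/4}.\tag{3}$$
This inequality needs no assumption on degrees, sizes or critical ratios. Theorem 1 and inequality (3) are proved in Sections S1–S3.

## 3 Fragile societies

We now build societies for which these bounds are attained. Fix a large even constant $\Lambda$. For a large integer $h$, let $\Gamma$ consist of three parts.

- The *core* is a 3-regular expander on $n_c=\Lambda h$ nodes.
- There are $\ell=\lfloor h^{3/4}\rfloor$ *legs*. Each is a path of $h$ links that starts at its own core node, called its root, and ends at a hub with $m=\lfloor h^{5/4}\rfloor$ leaves.
- The *stem* is a path of $h$ links from another core node to a tip $s$.

The *host* $H$ consists of $j$ cliques of size $q$, with $j\le q$, in which corresponding members of different cliques are linked. It has $n=qj$ nodes, each of degree $k=q+j-2$.

Society $B$ is obtained by linking $s$ to a host node $s'$. Society $A$ consists of two stars with $h^2$ leaves each, whose hubs $o,o'$ are linked. It is a strong promoter, with $b^*(A)\to5/2$ [1,2]. We form $G$ by linking $o$ to a core node that carries neither a leg nor the stem.

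**Theorem 2.** *Along suitable sequences of parameters with $W\to\infty$, the society $B$ is a promoter with more links than $A$, and the following hold.*

*(a) For each fixed $\beta\ge5$, one can have $b^*(A),b^*(B)\le\beta$, condition (1), and*
$$b^*(G)\ge c\,\beta^{3/5}W^{2/5}.$$

*(b) One can have $b^*(A)<3$, $b^*(B)\le CW^{1/6}$ and $\Delta\le C\sqrt W$, while $G$ promotes spite.*

*In both cases $Z(G)\le C\,Z(B)^{3/4}$.*

Part (a) shows that (2) is sharp up to a constant factor. In particular, one link between two societies with $b^*\le5$ can produce a ratio of order $W^{2/5}$. In part (b) we have $\beta\Delta\lesssim W^{2/3}$, so the right side of (1) is also sharp up to a constant factor.

The intuition is as follows. Cooperation benefits from low-degree neighbors whose ancestral lineages take a long time to meet. In $B$, the legs separate lineages that start in the core and hold them in different stars for about $h^3$ steps. The new link places the hub $o$ next to the core. One lineage now waits in $A$ until the other arrives, and they meet after about $h^2$ steps. The core loses its influence, and the dense host determines the outcome. The proof is in Section S4.

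## 4 Two links

A second link allows one society to act as a shortcut within the other. Theorem 1 then fails.

**Theorem 3.** *There is a constant $\beta_0$ and a sequence of pairs of promoters $A,B$, with $W\to\infty$, $b^*(A),b^*(B)\le\beta_0$ and all degrees $O(\sqrt W)$, such that adding two suitable links between $A$ and $B$ gives a graph that promotes spite.*

Here $A$ is a cycle of five nodes, and $B$ consists of two unequal cliques joined by the chain of brokers studied in [1]. For large members of the sequence, every single link between $A$ and $B$ gives a promoter, by Theorem 1. The proof of Theorem 3 is in Section S5.

## 5 Discussion

A low critical ratio does not guarantee that a society remains favorable to cooperation after contact with another, even if the other is also favorable. Under condition (1), one link keeps cooperation possible, but it can raise the required benefit by a power of the network size. Two links can make cooperation impossible.

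These are worst-case results. The gates in our examples are chosen adversarially, the examples are large, and we have not optimized constants. They are therefore compatible with the favorable numerical findings of [1]. We do not know whether randomly chosen gates always preserve $b^*$ within a constant factor with high probability.

Theorem 1 makes no claim when (1) fails, as it does for societies dominated by a few stars, although (3) still applies to them. Whether such societies, with bounded $b^*$ and growing size, can be made spiteful by a single link remains open.

## 6 Methods

Let $k_x$ be the degree of $x$, and put $\operatorname{vol}(S)=\sum_{x\in S}k_x$. We write $Pf(x)$ for the average of $f$ over the neighbors of $x$. Define
$$w_x=\sum_{y\sim x}\frac1{k_y},\qquad \varphi(x)=\frac{w_x}{k_x^2}.$$
In the notation of [1], $w_x=k_xp_x$. We have $\varphi\le1$, and Cauchy–Schwarz gives $\varphi\ge1/W$.

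In the *pair chain*, a fair coin selects one of two walkers at each step, and that walker moves to a uniform neighbor. This is the jump chain of two independent rate-one walks in continuous time. The meeting times $\tau_{xy}$, with $\tau_{xx}=0$, and the remeeting times $\tau_x$ satisfy
$$\tau_{xy}+\delta_{xy}\tau_x=1+\frac1{2k_x}\sum_{z\sim x}\tau_{zy}+\frac1{2k_y}\sum_{z\sim y}\tau_{xz}.\tag{4}$$
Allen et al. [2] proved that
$$b^*=\frac{Q-2W}{Z-2W},\qquad Q=\sum_xk_x\tau_x,\qquad Z=\sum_xw_x\tau_x.\tag{5}$$
The numerator is positive on graphs with at least three nodes. Thus $Z>2W$ characterizes promoters, and $Z<2W$ characterizes spite. Since $Z\le Q$, every promoter satisfies
$$1\le Q/Z\le b^*.\tag{6}$$

We use standard facts on electrical networks [12]. Every link has unit resistance, and $R$ denotes effective resistance. For a proper subset $D$ of the nodes, let $\gamma_D(x,y)$ be the expected number of visits to $y$, divided by $k_y$, by a walk from $x$ before it leaves $D$. This function is symmetric, increases with $D$, and satisfies $\gamma_D(x,y)\le\gamma_D(x,x)=R(x,D^c)$.

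We need two further published results. First, 3-regular graphs with spectral gap bounded below by an absolute constant exist on every sufficiently large even number of nodes [13]. These are our expanders.

Second, consider a reversible chain in continuous time, with stationary law $\pi$ and mixing time $t_{\rm mix}$. Let $t_x$ be the mean hitting time of $x$ from $\pi$. Aldous [8] proved that the largest expected meeting time is at most
$$C\Big(\sum_x\frac{\pi_x}{\max(t_x,t_{\rm mix})}\Big)^{-1}.$$
Moreover $t_{\rm mix}\lesssim\mathcal K$, where $\mathcal K=\sum_x\pi_xt_x$ is Kemeny's constant [9]. A harmonic mean is at most the arithmetic mean, so
$$\max_{x,y}\tau_{xy}\lesssim\mathcal K=\frac1{2W}\sum_{x,y}k_xk_yR(x,y).\tag{7}$$

---

# Supplementary Information

## S1 Meeting times and meeting places

### S1.A Basic inequalities

Running coalescing walks from three nodes shows that $\tau_{xz}\le\tau_{xy}+\tau_{yz}$. For $z\ne x$, this and (4) give $2\tau_{xz}\ge2+(\tau_x-1)-\tau_{xz}$. Hence
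$$\tau_x\le3\tau_{xz}\qquad(z\ne x).\tag{8}$$
Equation (4) also gives $k_x\tau_x=k_x+\sum_{y\sim x}\tau_{xy}$. In particular, the leaves of a hub together contribute no more to $Q$ than the hub does.

Multiply (4) by $k_xk_y$ and sum over $x,y\in S$. The links inside $S$ cancel, and the triangle inequality gives
$$\sum_{x\in S}k_x^2\tau_x\le\operatorname{vol}(S)^2+\operatorname{vol}(S)\sum_{x\in S,\ z\notin S,\ x\sim z}\tau_{xz}.\tag{9}$$
When $S$ is the whole graph, the same calculation gives the known identity [2]
$$\sum_xk_x^2\tau_x=W^2.\tag{10}$$

**Lemma 1.** *For every $K>0$, we have $Q\le2KZ+6\sum_{z:\,k_z\ge K}k_z\tau_z$.*

*Proof.* If at least half of the neighbors of $x$ have degree below $K$, then $k_x\le2Kw_x$. Otherwise (8) gives $k_x\tau_x\le6\sum_{z\sim x,\ k_z\ge K}\tau_{xz}$. Sum over $x$. ∎

### S1.B Time reversal

Let $M$ be the node where the two walkers first coincide, including time zero. For $f\ge0$, define
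$$u_f(x,y)=\mathbb E_{x,y}f(M),\qquad U_f(x)=\sum_yk_yu_f(x,y),\qquad Z_f=\sum_xk_x^2f(x)\tau_x.$$
Thus $Z=Z_\varphi$.

Start a pair at each $(z,z)$, with weight $k_z^2f(z)$, and follow it up to but not including its remeeting. The pair chain is reversible with respect to $k_xk_y$. Reversing paths shows that the total weighted expected number of visits to $(x,y)$ is $k_xk_yu_f(x,y)$. Consequently
$$Z_f=\sum_{x,y}k_xk_yu_f(x,y)=\sum_xk_xU_f(x).\tag{11}$$
Likewise, the weighted expected number of departures of a walker from a node $g$ is $k_gU_f(g)$.

**Lemma 2.** *For every node $g$, we have $U_f(g)^2\le8\|f\|_\infty Z_f$.*

*Proof.* Fix $\lambda>0$ and let $D=\{x:U_f(x)>\lambda\}$. By (11), $\operatorname{vol}(D)\le Z_f/\lambda$. We claim that
$$U_f(g)\le2\|f\|_\infty\operatorname{vol}(D)+\lambda.$$
Optimizing over $\lambda$ then proves the lemma. The claim is immediate if $D$ contains every node.

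Otherwise, run independent continuous-time walks, $X$ from $g$ and $Y$ from stationarity, so that $U_f(g)=W\,\mathbb Ef(M)$. Let $\sigma$ be the first time that $X$ is outside $D$. Then $Y_\sigma$ is stationary and independent of $X_\sigma$.

Suppose that the walkers meet before $\sigma$. By symmetry, with conditional probability $1/2$, $X$ is the first to leave $D$ afterwards, in which case $Y_\sigma\in D$. So they meet before $\sigma$ with probability at most $2\operatorname{vol}(D)/W$. The complementary event contributes at most $\mathbb Eu_f(X_\sigma,Y_\sigma)\le\lambda/W$ to $\mathbb Ef(M)$. ∎

## S2 The benefit sum controls resistance

In this section $u=u_\varphi$ and $U=U_\varphi$. Note that $U\ge1$, because $\varphi\ge1/W$.

**Lemma 3.** *If $D$ is a proper subset of the nodes, $a\in D$ and $R(a,D^c)\ge4$, then $\sum_{y\in D}k_yu(a,y)\ge1/30$.*

*Proof.* We delete the nodes of $D$ as a parameter $t$ increases from zero. Node $z$ is tested at $t=\varphi(z)/\gamma_D(z,z)$.

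- If a walk from $z$ returns to $z$ before leaving the current set with probability at least $1/2$, we delete $z$ at once and call it *early*.
- Otherwise we call $z$ *late*, and delete it at $t=k_z\varphi(z)$. This is no earlier than its test, since $\gamma_D(z,z)\ge1/k_z$.

Ties are processed one at a time. Let $c_z$ be the deletion time of $z$, let $D_z$ be the set just before $z$ is deleted, and let $D(t)$ be the set at parameter $t$. Define
$$F(x,y)=\int_0^\infty\gamma_{D(t)}(x,y)\,dt,\qquad\Theta=\sum_{y\in D}k_yF(a,y).$$

The period before the test of $z$ contributes at most $\varphi(z)$ to $F(z,z)$. If $z$ is late, then $\gamma_{D(t)}(z,z)\le2/k_z$ afterwards. So $F(z,z)\le3\varphi(z)$. Off the diagonal, $F$ is subharmonic in each variable. Optional stopping gives $F\le3u$, and it remains to prove $\Theta\ge1/10$.

Let $\psi_z(x)$ be the probability that a walk from $x$ hits $z$ before leaving $D_z$, and let $d_z=\gamma_{D_z}(z,z)$. Deleting $z$ lowers the Green function by $d_z\psi_z(x)\psi_z(y)$. With $r=R(a,D^c)$, we obtain
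$$r=\sum_zd_z\psi_z(a)^2,\qquad\Theta=\sum_zc_zd_z\psi_z(a)\sum_yk_y\psi_z(y).\tag{12}$$

*Early nodes.* By Cauchy–Schwarz and $\psi_z\le1$,
$$\tfrac14\le\big(P\psi_z(z)\big)^2\le\varphi(z)\sum_yk_y\psi_z(y).$$
Also $\psi_z(a)\le\gamma_D(a,z)/\gamma_D(z,z)\le r/\gamma_D(z,z)$. Hence $c_z\sum_yk_y\psi_z(y)\ge\psi_z(a)/(4r)$. By (12), the early nodes contribute at most $4r\Theta$ to $r$.

*Late nodes.* Here $d_z\le2/k_z$, so the term $z=a$, if present, is at most 2. For $z\ne a$, put $e_z(y)=\gamma_{D_z\setminus\{z\}}(a,y)$. Then $\psi_z(a)=\sum_{y\sim z}e_z(y)$. Since $c_z=w_z/k_z$, Cauchy–Schwarz gives
$$d_z\psi_z(a)^2\le2c_z\sum_{y\sim z}k_ye_z(y)^2.$$
These terms therefore sum to at most
$$2\int_0^\infty\sum_yk_y\sum_{z\sim y,\ c_z>t}e_z(y)^2\,dt.$$

Fix $t$ and $y$, and list the nodes $z$ of the inner sum in order of deletion. After the $i$-th is deleted, at least $i$ neighbors of $y$ lie outside the current set. A walk from $a$ exits along each of the corresponding links with probability $e_z(y)$, so $e_z(y)\le1/i$. Also $e_z(y)\le\gamma_{D(t)}(a,y)$. Since $\sum_{i\ge1}\min(\gamma,1/i)^2\le2\gamma$ for all $\gamma\ge0$, the last display is at most $4\Theta$.

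Altogether $r\le4r\Theta+4\Theta+2$. For $r\ge4$ this gives $\Theta\ge1/10$. ∎

**Lemma 4.** *For all nodes $z,z'$, we have $R(z,z')\le270\,\big(U(z)+U(z')\big)$.*

*Proof.* We may assume that $R=R(z,z')>16$. Let $v$ be the voltage of a unit current from $z$ to $z'$. Its range has length $R$, and $\sum_{\text{links}}(v_x-v_y)^2=R$. The total current across any voltage level is at most 1. In particular, $v$ changes by at most 1 along each link.

For each $a$, the set $D_a=\{y:|v_y-v_a|<8\}$ is proper. Consider the function $\min(|v-v_a|,8)$. Its squared change along a link is at most the current in the link times the length of the link's voltage interval inside $(v_a-8,v_a+8)$. Its energy is therefore at most 16. Dirichlet's principle gives $R(a,D_a^c)\ge64/16=4$, so Lemma 3 applies to every $D_a$.

Let $\Phi(t)=t^2$ for $|t|\le9$, and $\Phi(t)=18|t|-81$ otherwise. The function $u$ is harmonic for the pair chain off the diagonal, and $\Phi(v_x-v_y)$ vanishes on the diagonal. Self-adjointness of the pair chain and symmetry in $x,y$ give
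$$\sum_{x,y}k_yu(x,y)\sum_{x'\sim x}\big[\Phi(v_{x'}-v_y)-\Phi(v_x-v_y)\big]=0.$$
Since $\Phi$ is convex, and quadratic on $[-9,9]$, the bracket is at least
$$\Phi'(v_x-v_y)(v_{x'}-v_x)+\mathbf 1_{\{y\in D_x\}}(v_{x'}-v_x)^2.$$
The first term sums to zero over $x'$ unless $x\in\{z,z'\}$. Its total contribution is at least $-18(U(z)+U(z'))$. By Lemma 3, the second term contributes at least $2R/30$. ∎

## S3 Attaching a society by one link

### S3.A Comparison of remeeting times

Let $B$ be attached to the rest of $G$ by a single link $gg'$, with $g\in B$. In this section, unprimed degrees, times and sums refer to $B$ alone, and primed ones refer to $G$. The letter $W$ still denotes the total degree of $G$. Put
$$T=\max_{x,y\in B}\tau_{xy},\qquad V=\frac1{k_g}\sum_{x\in B,\ x\sim g}\tau'_{g'x},\qquad\widetilde Z_f=\sum_{x\in B}k_x^2f(x)\tau'_x.$$
Since $w'_x\ge w_x/2$ on $B$, we have $\widetilde Z_\varphi\le2Z'$.

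Resistances between nodes of $B$ are the same in $B$ and in $G$. Lemma 4 and (11), applied in $G$, therefore bound the Kemeny constants of both graphs by $270Z'$. By (7),
$$T\lesssim Z',\qquad V\lesssim Z'.\tag{13}$$

**Lemma 5.** *For every $f\ge0$ on $B$,*
$$|Z_f-\widetilde Z_f|\le V\sqrt{8\|f\|_\infty Z_f},\qquad Z_f\le\max(1,2T/V)\,\widetilde Z_f.$$

*Proof.* On $B\times B$, the two pair chains differ only at departures from $g$. In $G$, such a departure is diverted to $g'$ with probability $1/(k_g+1)$. By the triangle inequality, this changes the expected next value of $\tau'$ by at most $V/(k_g+1)$.

Sum equation (4) for $\tau'$ along an excursion of the pair chain of $B$ from $(x,x)$. It follows that $|\tau_x-\tau'_x|$ is at most $V/(k_g+1)$ times the expected number of departures from $g$ during the excursion. Section S1.B then gives $|Z_f-\widetilde Z_f|\le VU_f(g)$. Lemma 2 proves the first inequality.

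For the second, label each departure from $g$ as *diverted* with probability $1/(k_g+1)$, as *marked* with the same probability, and leave it unlabeled otherwise. In $G$, a diverted walker goes to $g'$. In all other cases, and always in $B$, the walker goes to a uniform neighbor in $B$.

Run the two chains together from $(x,x)$ until the remeeting or the first labeled step. Let $t_0$ be the expected number of steps. Let $e_y$ be the probability of stopping at a diverted step with the other walker at $y$. The corresponding probability for a marked step is also $e_y$. With $e=\sum_ye_y$,
$$\tau'_x=t_0+\sum_ye_y\Big(\tau'_{g'y}+\frac1{k_g}\sum_{z\in B,\ z\sim g}\tau'_{zy}\Big)\ge t_0+eV.$$
On the other hand, $\tau_x\le t_0+2eT$. ∎

### S3.B Proof of inequality (3)

The second part of Lemma 5, together with (13), gives
$$VZ\lesssim Z'^2.\tag{14}$$
The first part gives $Z\le2Z'+V\sqrt{8Z}$. If $Z>4Z'$, then $\sqrt Z\lesssim V$, and (14) yields $Z^{3/2}\lesssim Z'^2$. Otherwise $Z\le4Z'\le4Z'^{4/3}$. In both cases
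$$Z\lesssim Z'^{4/3}.\tag{15}$$
This is (3). ∎

### S3.C Proof of Theorem 1

Put $\theta=Q'/Z'$. We first show, without using (1), that $\theta^5\lesssim\beta^3W^2$. We may assume $\theta>8$. Lemma 1 in $G$, with $K=\theta/4$, gives
$$\theta Z'\le12\sum_{x:\,k'_x\ge K}k'_x\tau'_x.\tag{16}$$
By (10), the sum is at most $W^2/K$. Hence
$$\theta^2Z'\le48W^2.\tag{17}$$

Brokers have degree $2<K$, so one of the two societies carries at least half of the sum in (16). Apply Sections S3.A and S3.B to that society, with $f(x)=\mathbf 1_{\{k'_x\ge K\}}/k_x$. Since $k'_x\le2k_x$, we have $\|f\|_\infty\le8/\theta$ and $\theta Z'\lesssim\widetilde Z_f$. By (6), $Z_f\le Q\le\beta Z$. Lemma 5 now gives
$$\theta Z'\lesssim\beta Z+\sqrt{\beta V^2Z/\theta}.$$
From (13) and (14), $V^2Z\lesssim Z'^3$. Using (15) as well,
$$\theta\lesssim\beta Z'^{1/3}+\sqrt{\beta Z'/\theta}.$$
Whichever term is larger, $\theta^3\lesssim\beta^3Z'$, because $\beta\ge1$. Combining this with (17) gives $\theta^5\lesssim\beta^3W^2$.

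Now consider the larger society $B$, whose total degree is at least $W/5$. By (10), $Q(B)\gtrsim W^2/\Delta$, and so $Z(B)\gtrsim W^2/(\beta\Delta)$ by (6). If the constant in (1) is small enough, (3) gives $Z'\ge4W$. Thus $G$ is a promoter, and (5) gives $b^*(G)\le2\theta$. ∎

## S4 Fragile societies

We use the construction of Section 3. The total degree of $\Gamma$ is $W_\Gamma=(2+o(1))h^2$. As $h\to\infty$, we assume
$$n\le h^2,\qquad k\ge4h,\qquad n=o(k^2),\qquad h^2=o(nk),\qquad nk=o(h^4).\tag{18}$$
Both $B$ and $G$ then have total degree $(1+o(1))nk$, and $B$ has more links than $A$.

### S4.A Before conjoining

**Lemma 6.** *If $\Lambda$ is a sufficiently large constant and (18) holds, then for large $h$,*
$$Z(B)\ge ch^4,\qquad0<b^*(B)\le(1+o(1))\big(4+Ckn^2/h^4\big).$$

*Proof.* Run two independent stationary continuous-time walks $X,Y$ on $\Gamma$ alone, up to time $t_*=W_\Gamma^2/n_c$. In the first two steps below, the implied constants do not depend on $\Lambda$, provided $h$ is large.

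*The walkers collide in the core with probability bounded below.* Write $\mathcal E(f)=\sum_{\text{links}}(f_x-f_y)^2$ and $\kappa_t(x,y)=\mathbb P_x(X_t=y)/k_y$. Let $F_t(y)$ be the average of $\kappa_t(x,y)$ over core nodes $x$, and let $\bar F_t$ be the average of $F_t$ over the core.

We have $\sum_yk_yF_t(y)=1$. By the spectral theorem, $\bar F_t=\int e^{-\lambda t}\,d\nu(\lambda)$ for a positive measure $\nu$ on $[0,\infty)$, and
$$\mathcal E(F_t)=\int\lambda e^{-2\lambda t}\,d\nu(\lambda)\le\bar F_t/t.$$
Suppose that a unit flow of energy at most $r$ carries the uniform distribution on the core to the uniform distribution on some set of $N$ nodes. Cauchy–Schwarz gives $\bar F_t\le1/N+\sqrt{r\bar F_t/t}$, and hence
$$\bar F_t\le2/N+r/t.$$

Resistances in the expander are $O(1)$. Dividing the flow equally among the legs gives the last two of the following choices.

| Target set | $N$ | $r$ | Times at which it is used |
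|---|---|---|---|
| the core | $n_c$ | $0$ | $[0,n_c]$ |
| the first $\ell$ nodes of each leg | $\ell^2$ | $O(1)$ | $[n_c,h\ell]$ |
| the leaves of all hubs | $\ell m$ | $O(h/\ell)$ | $[h\ell,t_*]$ |

Therefore
$$\int_0^{t_*}\bar F_t^2\,dt\lesssim\frac1{n_c}+\frac h{\ell^3}+\frac{t_*}{W_\Gamma^2}\lesssim\frac1{n_c}.$$

The spectral gap of the core gives $\sum_{\rm core}f^2\le n_c\bar f^{\,2}+C\mathcal E(f)$, where $\bar f$ is the core average. Apply this first to each $\kappa_t(x,\cdot)$, and then to $F_t$:
$$\sum_{x,y\in\rm core}\kappa_t(x,y)^2\lesssim\sum_{x\in\rm core}\mathcal E(\kappa_t(x,\cdot))+n_c\mathcal E(F_t)+n_c^2\bar F_t^2.$$
Along the heat flow, $\int_0^\infty\mathcal E(f_t)\,dt\le\frac12\sum_yk_yf_0(y)^2$. So the integral of the last display over $[0,t_*]$ is $O(n_c)$.

Let $I$ be the time that the walkers spend together at core nodes. Core degrees are 3 or 4, so
$$\mathbb EI\ge\frac{9t_*n_c}{W_\Gamma^2}=9,\qquad\mathbb EI^2\lesssim\frac{t_*}{W_\Gamma^2}\int_0^{t_*}\sum_{x,y\in\rm core}\kappa_t(x,y)^2\,dt\lesssim1.$$
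Thus $\mathbb P(I>0)\ge(\mathbb EI)^2/\mathbb EI^2\ge c_0$, for an absolute constant $c_0>0$.

*The walkers rarely reach $s$ or share a star.* For leg $i$, let $\chi_i$ increase linearly from 0 at the root to 1 at the hub. Set it equal to 1 on the leaves of that hub, and to 0 elsewhere. Define $\chi_0$ in the same way on the stem. Each $(P-1)\chi_i$ is positive only at the corresponding core node, and its positive part has stationary mean $1/(hW_\Gamma)$.

Consider
$$\Psi=\chi_0(X)+\chi_0(Y)+\sum_{i=1}^{\ell}\chi_i(X)\chi_i(Y).$$
Its mean is $O(1/\ell)$, and the positive part of its drift has mean at most $4/(hW_\Gamma)$. By optional stopping, $\Psi$ reaches 1 by time $t_*$ with probability at most
$$O(1/\ell)+4t_*/(hW_\Gamma)=8/\Lambda+o(1).$$
Fix $\Lambda$ so that this is below $c_0/2$.

*Conclusion.* With probability at least $c_0/2$, the walkers first meet outside the stars, before either visits $s$. Until that time, the walks in $\Gamma$ and in $B$ agree. In $B$, every node of $\Gamma$ outside the stars has $k_x\le4$ and $w_x\ge k_x/4$, so $\varphi(x)\ge1/16$. Equation (11) gives $Z(B)\ge c_0W_\Gamma^2/32$.

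Those nodes satisfy $k_x\le4w_x$. Each hub satisfies $k_x\le2w_x$, and its leaves contribute no more to $Q$ than it does. By (10), the host contributes at most $(1+o(1))kn^2$. So $Q(B)\le4Z(B)+(1+o(1))kn^2$. The total degree of $B$ is $o(h^4)$, and (5) completes the proof. ∎

### S4.B After conjoining

From now on $\Lambda$ is fixed, and all times refer to $G$.

**Lemma 7.** *Under (18),*
$$Z(G)\le(1+o(1))n^2+Ch^3,\qquad Q(G)\ge(1-o(1))kn^2.$$

*Proof.* Let $S$ be the set of nodes of $\Gamma$ and $A$, and put $v=\operatorname{vol}(S)=(6+o(1))h^2$. By (18), $v\le k^2/2$.

*Reaching the host.* For $x\in S\cup\{s'\}$, let $\eta(x)$ be $v/k$ plus the expected number of steps from $x$ to $s'$. Put $\eta=0$ elsewhere. Then $\eta(s)=v+v/k$, and $\eta\lesssim h^3$ everywhere, because resistances are $O(h)$.

The drift $P\eta-\eta$ equals $-1$ on $S$ and 0 at $s'$. At other host nodes it is at most $v/k^2\le1/2$. So $\eta(X)+\eta(Y)$ has drift at most $-1/4$ in the pair chain while a walker is in $S$. If $T_H$ is the largest meeting time between host nodes, then
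$$\tau_{xy}\le4\eta(x)+4\eta(y)+T_H.\tag{19}$$

In $H$ alone, resistances are at most $3/q$. For nodes in different cliques, this follows by spreading a unit flow over the first clique, sending it across to the second, and collecting it there. The graph $H$ is a Cayley graph of $\mathbb Z_q\times\mathbb Z_j$, so the difference of the two walkers is a simple random walk. By the commute-time identity, their meeting time in $H$ alone is at most $3n$.

During that time they depart from $s'$ at most $1+3n/k$ times in expectation. In $G$, one of these departures is diverted to $s$ with probability at most $(1+3n/k)/k=o(1)$. With (19), this gives $T_H\le3n+o(1)(h^2+T_H)$. Hence
$$\tau_{ss'}\lesssim h^2,\qquad\max_{x,y}\tau_{xy}\lesssim h^3,\qquad\sum_{x\in S}k_x^2\tau_x\lesssim h^4,\tag{20}$$
where the last bound uses (9).

*Society $A$.* By (20), $\tau_o$ and $\tau_{o'}$ are $O(1)$. So $A$ contributes $O(h^2)$ to $Q$.

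*The core and the stem.* Put $\rho(x)=\tau_{xo}$. For $x\ne o$, equation (4) and the triangle inequality give
$$\rho(x)-P\rho(x)\le1+\tau_o=O(1).\tag{21}$$
Stop a walk from $x\in\Gamma$ when it reaches $o$ or $s'$. Its mean duration is $O(h^2R(x,o))$. It ends at $s'$ with probability at most $R(x,o)/R(s',o)\le R(x,o)/h$. By (20) and (21),
$$\rho(x)\lesssim h^2R(x,o).$$

Every link $xy$ touching the core therefore has $\tau_{xy}\le\rho(x)+\rho(y)\lesssim h^2$. So the core contributes $O(h^3)$ to $Q$. The stem has volume $O(h)$, and both of its boundary links have meeting time $O(h^2)$. By (9), it also contributes $O(h^3)$.

*The legs.* On one leg, assign heights $0,\dots,h$ from root to hub, and give the leaves height $h$. A walk from height $i$ reaches the root in mean time $O(mi)$. By (21), at height $i$ we have
$$\rho\lesssim h^2+mi.\tag{22}$$

Let $x$ be a leaf, $z$ the hub, and $y$ the node at height $h-1$. Two leaves of this hub have meeting time $1+\tau_{xz}$. Equation (4) therefore gives $(m+3)\tau_{xz}=3m+1+\tau_{xy}$. By (22), $\tau_{xz}\lesssim h$.

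Next start the walkers at adjacent path nodes of heights $i$ and $i+1$, where $1\le i<h$. Let $\xi$ be the lower height and $d$ the height difference. Stop at the first time $\sigma$ when $d=0$ or $\xi=0$. Until then, $\xi$ is a martingale and $d$ is a supermartingale, so $\mathbb Ed_\sigma\le1$.

For any positive integer $r$, the quantity $d(2r-d)$ has drift at most $-1/2$ until time $\sigma$ or until $d=r$. This takes at most $4r$ steps on average. Taking $r=h+1$ gives $\mathbb E\sigma\lesssim h$.

Now take $r=i$. The difference reaches $i$ with probability at most $1/i$. At the same stopping time, $\mathbb E(\xi-i)^2\le4i$, so $\xi$ has reached 0 with probability at most $4/i$. Hence $\mathbb P(\xi_\sigma=0)\le5/i$.

If $d_\sigma=0$, the walkers have met or occupy the hub and a leaf, and the remaining mean time is $O(h)$. If $\xi_\sigma=0$, it is $O(h^2+md_\sigma)$ by (22). The meeting time across the link at height $i$ is thus $O(h^2/i+m)$. Summing over all links, the legs and their stars contribute
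$$O\big(\ell(h^2\log h+hm)\big)=O(h^3)$$
to $Q$.

*The host.* We have shown that $S$ contributes $O(h^3)$ to $Q$, and hence to $Z$. Host nodes have $w_x\le1$, except that $w_{s'}\le3/2$. Also $\tau_{s'}\lesssim h^2$, by (8) and (20). Equations (10) and (20) now give
$$Z(G)\le W^2/k^2+Ch^3,\qquad Q(G)\ge(W^2-Ch^4)/(k+1).$$
Since $W=(1+o(1))nk$ and $h^2=o(W)$, the lemma follows. ∎

### S4.C Proof of Theorem 2

Let $\varepsilon$ be a small absolute constant.

(a) Take $q=\lceil\beta h\rceil$ and $j=\lceil\varepsilon\sqrt h/\beta\rceil$. Then
$$k\sim\beta h,\qquad n\sim\varepsilon h^{3/2},\qquad W\sim\varepsilon\beta h^{5/2},$$
and (18) holds. Lemma 6 gives $b^*(B)\le4+C\varepsilon^2\beta+o(1)$. This is below $\beta$ if $C\varepsilon^2\le1/10$.

Since $\Delta\sim h^{5/4}$ and $W^{2/3}\gtrsim h^{5/3}$, condition (1) holds for large $h$. So $G$ is a promoter. By (6) and Lemma 7,
$$b^*(G)\ge Q(G)/Z(G)\gtrsim\beta h\asymp\beta^{3/5}W^{2/5}.$$

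(b) Take $j=1$, so that the host is a clique of size $n$, and let $h=\lfloor\varepsilon n^{2/3}\rfloor$. Again (18) holds, now with $W\sim n^2$ and $\Delta=n$. Lemma 6 gives $0<b^*(B)\lesssim n^{1/3}\asymp W^{1/6}$. Lemma 7 gives
$$Z(G)\le(1+C\varepsilon^3+o(1))n^2<2W$$
for small $\varepsilon$. So $G$ promotes spite.

In both cases $Z(B)\gtrsim h^4$ and $Z(G)\lesssim h^3$. ∎

## S5 Two links

We prove Theorem 3. Fix a small $\varepsilon>0$, let $n\to\infty$, and put $r=\lfloor\varepsilon n\rfloor$. Implied constants in this section do not depend on $\varepsilon$. Let $B$ consist of cliques of sizes $n$ and $r$, joined by a chain of $r$ brokers. Let $A$ be the five-cycle, for which (5) and (10) give $b^*=6$.

### S5.A Before conjoining

Each link $xy$ of the chain separates $B$ into sides of volumes $v_1,v_2\ge r(r-1)$. Add (9) for the two sides and use (10). This gives
$$\tau_{xy}\ge\frac{2v_1v_2}{v_1+v_2}\ge r(r-1).$$
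So $Z(B)\gtrsim r^3$, which is much larger than the total degree. Brokers satisfy $k_x\le4w_x$, and (10) bounds the contribution of the cliques to $Q(B)$ by $O(n^4/r)$. Hence $0<b^*(B)\lesssim\varepsilon^{-4}$.

### S5.B After conjoining

Link one node of $A$ to a new gate in the large clique, and another node of $A$ to a new gate in the small clique. Each clique now has two gates, and $W=n(n-1)+O(r^2)$.

In a clique of size $q\in\{n,r\}$, a step lands on a gate with probability at most $2/(q-1)$. A step from a gate leaves the clique with probability $1/q$. So, for any stopping time $\sigma$, a walker that has entered the clique leaves it by time $\sigma$ with probability
$$O\big(1/q+\mathbb E\sigma/q^2\big).\tag{23}$$

*All meeting times are $O(r^2)$.* The resistance to the large clique is $O(1)$ from $A$ and from the small clique, and $O(r)$ from the chain. Summing the Green function shows that the large clique is reached from any node in mean time $O(r^2)$.

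Thus, for an absolute constant $C_1$, both walkers reach it within $C_1r^2$ steps with probability at least $0.9$. By (23), either leaves it again before step $2C_1r^2$ with probability $O(1/n+\varepsilon^2)$. While both are inside, they meet with probability at least $1/n$ per step. For small $\varepsilon$ and large $n$, they therefore meet within $2C_1r^2$ steps with probability at least $1/2$, from every starting pair. Iterating proves the claim.

*The two end links of the chain have meeting time $O(n)$.* Start one walker at the chain's gate in the clique of size $q$, and the other at the adjacent broker. Stop when they meet, when a walker steps out of this clique, or when the second walker reaches the other clique.

The mean duration is $O(r+q)=O(q)$. By (23) and gambler's ruin, the last two outcomes have total probability $O(1/r)$. The meeting time is thus $O(q+r^2/r)=O(n)$.

*The benefit sum.* In both cliques $w_x\le1$, except at the gates, where $w_x\le3/2$. By (10), the large clique contributes at most $W^2/(n-1)^2+O(r^2)$ to $Z$. By (9), the small clique contributes $O(r^2)$, and the chain contributes $O(rn)$. Society $A$ contributes $O(r^2)$. Hence
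$$Z(G)\le(1+O(\varepsilon))n^2<2W$$
for a sufficiently small fixed $\varepsilon$. The composite promotes spite. ∎
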